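\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Convergence Rates Over Finite Multi-View Channels:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Rameshwar and Weinberger states that the mutual information and the dispersion of a finite channel viewed $d$ times approach the input entropy and varentropy as $e^{-d\rho}$, up to polynomial factors, where $\rho$ is the least Chernoff information between two rows of the channel. We give a short, self-contained proof of the statement on mutual information, and of the upper bound for the dispersion, for every input distribution of full support. The bounds are explicit and hold for every $d$. The intermediate value theorem and a union bound take the place of the usual large-deviations tools. The remaining part of the theorem, the lower bound for the dispersion, is false as stated: a binary erasure channel with a suitably biased input has exponent $2\rho$. Our short proof gives this lower bound for uniform and nearly uniform inputs when the rows are distinct. A separate argument gives it for every finite channel and almost every input distribution.
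\end{abstract}

\section{Introduction}

Suppose that a symbol $X$ is sent $d$ times through a discrete memoryless channel (DMC), and that the receiver sees all $d$ outputs. Such multi-view channels arise, for instance, when a stored DNA strand is read repeatedly. If distinct inputs have distinct output laws, then the receiver eventually identifies $X$, and the mutual information and dispersion tend to the entropy and varentropy of $X$. The main theorem of Rameshwar and Weinberger \cite[Thm.~III.1]{rw} concerns the speed of this convergence.\footnote{All statements and numbers quoted from \cite{rw} refer to the arXiv version of May 2024.} It asserts that both gaps equal $e^{-d\rho}$ up to polynomial factors, where $\rho$ is the minimum pairwise Chernoff information.

For the mutual information, this exponent has a longer history. Kanaya and Han \cite{kh} showed that the equivocation and the Bayes error probability both decay at rate $\rho$ (see also \cite{sv}), and $\rho$ governs Levenshtein's results on sequence reconstruction \cite{lev}. Wu, Wagner, Issa and Suh \cite{wu} obtained the exponent by the method of types and extended it to other information measures. Taylor, Vippathalla and Coon \cite{tvc} treated a general class of leakage measures. For the dispersion, the only earlier treatment we know is \cite{rw}, which combines Sanov's theorem, convex duality and Laplace's method.

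The shortest of the known routes compares the equivocation with an error probability and then quotes Chernoff's theorem on binary testing \cite{chernoff}. The difficulty then lies in the lower bound of that theorem, which is needed here to within a polynomial factor. Exponential tilting followed by Chebyshev's inequality loses a factor $e^{O(\sqrt d)}$ \cite{sgb}, which is too much. The method of types \cite[Ch.~11]{ct} suffices, but it requires a variational formula for the Chernoff information and an approximation of the optimizer by a type. A quantitative normal approximation gives the sharp factor $d^{-1/2}$ for distinct distributions with equal supports \cite{zl}.

In this paper, we prove the required bound directly. The usual tilt makes the \emph{mean} of the log-likelihood ratio zero. We make its \emph{median} zero instead. Two independent copies then lie on opposite sides of zero with probability $1/2$, and sliding from one to the other shows that the ratio is near zero with probability at least $1/(4d)$. The optimal tilt is never identified, and zeros in the channel are allowed. The dispersion then needs no new asymptotic analysis, because the first two moments of the posterior log-loss are comparable.

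The other ingredients are classical. The comparison with the error probability follows the plan of \cite{kh}, and the reduction to pairs of inputs can be found in \cite{lj,sv,wu}. The tilting identity is the standard Cram\'er--Chernoff change of measure, in the form of \cite[Eq.~(8)]{zl}. The sliding step is a version of the hybrid argument \cite{gm}. We have not seen it combined with the median tilt elsewhere.

One part of \cite[Thm.~III.1]{rw} cannot be proved, because it is false. For a non-uniform input, the dispersion gap can have leading terms of opposite signs, and we exhibit a case in which they cancel exactly. We prove all other parts of the theorem without restriction. We prove the faulty lower bound for nearly uniform inputs when the rows of the channel are distinct, and for almost every input to any finite channel. Only the latter statement needs a further tool, a standard estimate for analytic functions, whose proof we include.

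Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:main} contains the results and the counterexample. The argument is outlined in Section~\ref{sec:sketch} and carried out in Section~\ref{sec:proofs}. Section~\ref{sec:conclusion} closes with an open question.

\section{Notation Conventions}
\label{sec:notation}

Alphabets are finite and logarithms are to base $e$. We write $\E[U;\mathcal A]$ for the expectation of $U$ times the indicator of the event $\mathcal A$, and $P^d$ for the $d$-fold product of a distribution $P$. For $X\sim P_X$, put $h(x):=-\log P_X(x)$. The entropy and varentropy of $X$ are $\sH(X):=\E[h(X)]$ and $\sV(X):=\Var(h(X))$. The Chernoff information of two distributions is
\begin{equation}
\label{eq:chernoff}
\sC(P,Q):=-\log\min_{\lambda\in[0,1]}f(\lambda),\qquad
f(\lambda):=\sum_{y:\,P(y)Q(y)>0}P(y)^{1-\lambda}Q(y)^{\lambda}.
\end{equation}
It is zero exactly when $P=Q$, and infinite exactly when the supports are disjoint.

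As in \cite{rw}, the constants in $\Theta(\cdot)$ may have either sign. Thus $a_d=\exp(-d\rho+\Theta(\log d|\cX|))$ means that $|\log a_d+d\rho|\le K\log(d|\cX|)$ for some $K$ independent of $d$ and all large $d$.

\section{Main Results for DMCs}
\label{sec:main}

Let $W$ be a DMC from $\cX$ to $\cY$, with $|\cX|\ge2$ and rows $W_x:=W(\cdot|x)$. Let $X\sim P_X$. Unused input letters are discarded, so that $P_X$ has full support throughout. Given $X=x$, the vector of views $Y^d$ has law $W_x^d$. The mutual information $I^{(d)}$ and the dispersion $V^{(d)}$ are the mean and the variance of
\[
\iota(X;Y^d):=\log\frac{P(Y^d|X)}{P(Y^d)}.
\]
We study the gaps
\[
H_d:=\sH(X)-I^{(d)}=\sH(X|Y^d),\qquad \Delta_d:=V^{(d)}-\sV(X),
\]
in terms of $\rho:=\min_{x\ne x'}\sC(W_x,W_{x'})$. If $\rho=\infty$, then one view determines $X$ and both gaps vanish, so we assume $\rho<\infty$. The assertions of \cite[Thm.~III.1]{rw} are
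\begin{align}
H_d&=\exp\left(-d\rho+\Theta(\log d|\cX|)\right),\label{eq:claimI}\\
|\Delta_d|&=\exp\left(-d\rho+\Theta(\log d|\cX|)\right).\label{eq:claimV}
\end{align}

Let $w$ be the smallest nonzero entry of $W$, and set
\[
\alpha:=\min_xP_X(x),\qquad
\Lambda:=\log\frac1\alpha+d\log\frac1w,\qquad
\gamma:=\log\frac1\alpha-\sH(X).
\]
Note that $\Lambda=O(d)$, and that $\gamma\ge0$, with equality for the uniform input.

\begin{theorem}
\label{thm:main}
For every $W$ and $P_X$ as above and every $d\ge1$,
\begin{equation}
\label{eq:I}
\frac{\alpha w}{6d}\,e^{-d\rho}\le H_d\le|\cX|(1+\Lambda)\,e^{-d\rho},
\end{equation}
and
\begin{equation}
\label{eq:V}
\left(\tfrac14-2\gamma-H_d\right)H_d\le\Delta_d\le|\Delta_d|\le3\Lambda H_d.
\end{equation}
Consequently, \eqref{eq:claimI} and the upper bound in \eqref{eq:claimV} always hold. The lower bound in \eqref{eq:claimV} holds if $\rho>0$ and $\gamma<1/8$.
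\end{theorem}

In each of these conclusions one can take the absolute constant $K=3$, whatever the alphabets. The theorem also covers multi-letter channels with finitely many possible outputs, such as the deletion channel, upon taking the input words as the alphabet.

The lower bound in \eqref{eq:claimV} does need hypotheses. If all rows of $W$ coincide and $P_X$ is uniform, then $\Delta_d=0$ for all $d$. The next example shows that distinct rows are not enough.

\begin{proposition}
\label{prop:bec}
There is a $p\in(1/5,1/2)$ such that, for $X\sim\mathrm{Ber}(p)$ and any binary erasure channel with erasure probability $\epsilon\in(0,1)$,
\[
\Delta_d=-\sH(X)^2\,e^{-2d\rho}\qquad\text{for all }d\ge1.
\]
In particular, \eqref{eq:claimV} fails.
\end{proposition}

\begin{proof}
Here $e^{-\rho}=\epsilon$. All views are erased with probability $\epsilon^d$, independently of $X$. In that case $\iota=0$, and otherwise $\iota=h(X)$. Hence $V^{(d)}=(1-\epsilon^d)(\sV(X)+\sH(X)^2)-(1-\epsilon^d)^2\sH(X)^2$, that is,
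\[
\Delta_d=\epsilon^d\left(\sH(X)^2-\sV(X)\right)-\epsilon^{2d}\,\sH(X)^2.
\]
At $p=1/2$ we have $\sV(X)=0<\sH(X)^2$. At $p=1/5$ we have $\sqrt{\sV(X)}=\frac25\log4>0.55>\sH(X)$. By continuity, $\sV(X)=\sH(X)^2$ for some $p$ in between.
\end{proof}

The argument in \cite[Sec.~VII-B]{rw} treats the cross term, which is the last term of \eqref{eq:decomp} below, as positive. In this example it equals $-2\epsilon^d\sV(X)$. The counterexample does not affect the finite-blocklength application in \cite{rw}, which uses the uniform input. Moreover, such failures are rare.

\begin{theorem}
\label{thm:ae}
For every $W$ as above, \eqref{eq:claimV} holds for Lebesgue-almost every $P_X$ in the probability simplex, with a constant $K$ that may depend on $W$ and $P_X$.
\end{theorem}

\section{Proof Sketch of Main Results}
\label{sec:sketch}

Both gaps can be expressed through the posterior log-loss $L:=-\log P(X|Y^d)$. Indeed, $\iota(X;Y^d)=h(X)-L$, so that
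\begin{equation}
\label{eq:decomp}
H_d=\E[L],\qquad
\Delta_d=\E[L^2]-(\E[L])^2-2\,\E\left[(h(X)-\sH(X))L\right].
\end{equation}
Up to polynomial factors, both moments of $L$ equal the least probability of error in guessing $X$. That probability is comparable to the largest overlap between two of the laws $W_x^d$, and the median tilt evaluates this overlap. This gives Theorem~\ref{thm:main}.

For Theorem~\ref{thm:ae}, we regard $\Delta_d$ as an analytic function of $P_X$. It has the right size at the uniform input, and therefore it can be much smaller only on a small set.

\section{Proofs}
\label{sec:proofs}

\subsection{Convergence of Mutual Information}

We begin with the overlap $\beta_d(P,Q):=\sum_{y^d}\min\{P^d(y^d),Q^d(y^d)\}$.

\begin{lemma}
\label{lem:overlap}
If all nonzero masses of $P$ and $Q$ are at least $w>0$, then for every $d\ge1$,
\[
\frac{w}{4d}\,e^{-d\,\sC(P,Q)}\le\beta_d(P,Q)\le e^{-d\,\sC(P,Q)}.
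\]
\end{lemma}

\begin{proof}
We may assume that the supports intersect, since otherwise all three terms vanish. For $\lambda\in[0,1]$, let $Y_1,Y_2,\ldots$ be i.i.d.\ under $\P_\lambda$, with law $P^{1-\lambda}Q^\lambda/f(\lambda)$ on the common support. Put $Z_i:=\log(Q(Y_i)/P(Y_i))$ and $S:=Z_1+\dots+Z_d$. Then $|Z_i|\le b:=\log(1/w)$. On the common support, $P^d(y^d)=f(\lambda)^d\,\P_\lambda[Y^d=y^d]\,e^{-\lambda S}$ and $Q^d=P^de^{S}$. Therefore, for every $\lambda\in[0,1]$,
\[
\beta_d(P,Q)=f(\lambda)^d\,G(\lambda),\qquad
G(\lambda):=\E_\lambda\left[\min\{e^{-\lambda S},e^{(1-\lambda)S}\}\right].
\]
Since $G\le1$, the upper bound follows by minimizing $f$. Since $f\ge e^{-\sC(P,Q)}$ on all of $[0,1]$, the lower bound follows once we find \emph{some} $\lambda$ with $G(\lambda)\ge w/(4d)$.

If $\P_0[S\ge0]\ge1/2$, then $G(0)\ge1/2$. If $\P_1[S<0]\ge1/2$, then $G(1)\ge1/2$. Otherwise, the intermediate value theorem gives a $\lambda$ with $\P_\lambda[S\ge0]=1/2$. For this $\lambda$, consider the sliding sums
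\[
S_j:=Z_{j+1}+\dots+Z_{j+d},\qquad 0\le j\le d,
\]
each of which is distributed as $S$. The sums $S_0$ and $S_d$ are independent, so with probability $1/2$ exactly one of them is negative. Consecutive sums differ by at most $2b$, so in that event $|S_j|\le b$ for some $j$. The union bound gives $(d+1)\,\P_\lambda[|S|\le b]\ge1/2$. Hence
\[
G(\lambda)\ge\E_\lambda\big[e^{-|S|}\big]\ge\frac{e^{-b}}{2(d+1)}\ge\frac{w}{4d}.\qedhere
\]
\end{proof}

Next, let $\cE$ be the event that a maximum a posteriori guess of $X$ from $Y^d$ is wrong, with ties broken in a fixed way. Put $P_e:=\P[\cE]$.

\begin{lemma}
\label{lem:moments}
For every $d\ge1$,
\[
P_e\log2\le\E[L]\le(1+\Lambda)P_e
\qquad\text{and}\qquad
\tfrac14\E[L]\le\E[L^2]\le\Lambda\,\E[L].
\]
\end{lemma}

\begin{proof}
Almost surely $P(X|Y^d)\ge P(X,Y^d)\ge\alpha w^d$, so $0\le L\le\Lambda$. On $\cE$, the true input has posterior probability at most $1/2$, so $L\ge\log2$. These facts give the first and the last inequality. With $\pi:=\max_xP(x|Y^d)$,
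\[
\E[L;\cE^c]=\E[\pi\log(1/\pi)]\le\E[1-\pi]=P_e,
\]
and so $\E[L]\le\E[1+L;\cE]$. The other two inequalities follow, because $1+L\le1+\Lambda$, and $1+L\le4L^2$ whenever $L\ge\log2$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main} for mutual information]
Let $\beta:=\max_{x\ne x'}\beta_d(W_x,W_{x'})$. For each $y^d$, the guess misses at least one letter of a maximizing pair $x,x'$. Hence
\[
P_e\ge\sum_{y^d}\min\{P(x,y^d),P(x',y^d)\}\ge\alpha\beta.
\]
On the other hand, $P_e$ is at most the error probability of the maximum likelihood guess. Given $X=x$, that guess fails only if $W_{x'}^d(Y^d)\ge W_x^d(Y^d)$ for some $x'\ne x$, and each such event has probability at most $\beta$. Thus $P_e\le|\cX|\beta$. Lemma~\ref{lem:overlap} now gives
\[
\frac{\alpha w}{4d}\,e^{-d\rho}\le P_e\le|\cX|\,e^{-d\rho}.
\]
Lemma~\ref{lem:moments} and $\log2>2/3$ yield \eqref{eq:I}, which implies \eqref{eq:claimI}.
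\end{proof}

\subsection{Convergence of Channel Dispersion}

\begin{proof}[Proof of Thm.~\ref{thm:main} for dispersion]
We apply Lemma~\ref{lem:moments} to \eqref{eq:decomp}. From $0\le\Var(L)\le\E[L^2]\le\Lambda H_d$ and $|h(X)-\sH(X)|\le\log(1/\alpha)\le\Lambda$, we get $|\Delta_d|\le3\Lambda H_d$. From $\E[L^2]\ge H_d/4$ and $h(X)-\sH(X)\le\gamma$, we get $\Delta_d\ge H_d/4-H_d^2-2\gamma H_d$. This proves \eqref{eq:V}, and the upper bound in \eqref{eq:claimV} follows from \eqref{eq:I}.

If $\rho>0$, then $H_d\to0$. If also $\gamma<1/8$, then $\Delta_d\ge(1/8-\gamma)H_d$ for all large $d$, which gives the lower bound in \eqref{eq:claimV}.
\end{proof}

\subsection{Channel Dispersion for Almost Every Input}

The proof of Theorem~\ref{thm:main} is complete. For Theorem~\ref{thm:ae} we need the following form of the classical minimum modulus estimate for analytic functions (cf.\ \cite[Lecture~11]{levin}).

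\begin{lemma}
\label{lem:analytic}
Let $(g_d)_{d\ge d_0}$ be holomorphic functions on the open unit disc, with $g_d(0)=1$ and $|g_d|\le M$. For almost every $t\in(0,1)$, there is a $K$ such that $|g_d(t)|\ge d^{-K}$ for all large $d$.
\end{lemma}

\begin{proof}
Fix $0<s<r<1$. Let $a_1,\ldots,a_k$ be the zeros of $g_d$ in $|z|<r$, listed with multiplicity. Jensen's formula gives $k\le n:=\log M/\log(1/r)$. The function
\[
u(z):=g_d(z)\prod_{i=1}^k\frac{r^2-\bar a_iz}{r(z-a_i)}
\]
is holomorphic, has no zeros in $|z|<r$, and satisfies $|u(0)|\ge1$. On $|z|=r$ we have $|u|=|g_d|$, so $|u|\le M$ in $|z|\le r$. Harnack's inequality for the nonnegative harmonic function $\log(M/|u|)$ then gives $|u(t)|\ge\kappa:=M^{-2s/(r-s)}$ for $t\in[0,s]$. It follows that
\[
|g_d(t)|\ge\kappa\prod_{i=1}^k\frac{|t-a_i|}{2}\ge\kappa\,(2d^2)^{-n}
\]
for every $t\in[0,s]$ at distance at least $d^{-2}$ from all the $a_i$. The excluded points have measure at most $2nd^{-2}$, which is summable in $d$. By the Borel--Cantelli lemma, almost every $t\in[0,s]$ is excluded only finitely often. Now let $s\uparrow1$ along a sequence.
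\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:ae}]
Only the lower bound is needed. Suppose first that $\rho>0$. Fix $c\in(-1,1)^{\cX}$, and put $\eta:=1-\max_x|c_x|$. For complex $z$ with $|z|<1$, the weights $q_x:=1+zc_x$ satisfy $\eta\le\operatorname{Re}q_x\le|q_x|\le2$. Thus, with $T:=\sum_xq_x$ and principal logarithms, the functions
\[
p_z(x):=q_x/T,\qquad h_z(x):=\log T-\log q_x
\]
are holomorphic and bounded in $z$, and do not depend on $d$. For each pair $(x,y^d)$ with $W_x^d(y^d)>0$, define
\[
A_z:=q_xW_x^d(y^d),\qquad
B_z:=\sum_{x'\ne x}q_{x'}W_{x'}^d(y^d),\qquad
L_z:=\int_0^1\frac{B_z}{A_z+\tau B_z}\,\mathrm d\tau.
\]
We have $|B_z|\le2B_0$ and $\operatorname{Re}(A_z+\tau B_z)\ge\eta(A_0+\tau B_0)>0$. Hence $L_z$ is holomorphic and $|L_z|\le(2/\eta)L_0$. For real $z$, $L_z=\log(1+B_z/A_z)$ is the posterior log-loss under the input distribution $p_z$.

Substitute $p_z$, $h_z$ and $L_z$ into \eqref{eq:decomp}, reading every expectation, including $\sH(X)$, as a finite sum with weights $p_z(x)W_x^d(y^d)$. This defines a holomorphic function $\Delta_d(z)$, which for real $z$ is the dispersion gap under $p_z$. Let $\E$ now refer to the uniform input $p_0$. By the bounds above and Lemma~\ref{lem:moments}, there is a constant $C$, independent of $d$ and $z$, such that
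\begin{align*}
|\Delta_d(z)|&\le C\left(\E[L_0^2]+\E[L_0]\right)\le5C\,\E[L_0^2],\\
\Delta_d(0)&=\E[L_0^2]-(\E[L_0])^2\ge\left(1-4\E[L_0]\right)\E[L_0^2].
\end{align*}
By \eqref{eq:I}, $\E[L_0]$ is positive and tends to zero. So Lemma~\ref{lem:analytic} applies to $g_d(z):=\Delta_d(z)/\Delta_d(0)$ for large $d$, with $M=10C$. Since $\Delta_d(0)$ satisfies \eqref{eq:claimV} by Theorem~\ref{thm:main}, so does $\Delta_d(t)$ for almost every $t\in(0,1)$.

Let $\mathcal B$ be the Borel set of $q\in(0,\infty)^{\cX}$ for which \eqref{eq:claimV} fails at the input distribution proportional to $q$. We have shown that, for every $c$, the point $(1+tc_x)_x$ lies outside $\mathcal B$ for almost every $t$. By Fubini's theorem, $\mathcal B\cap(1-t,1+t)^{\cX}$ is null for almost every $t\in(0,1)$, and so $\mathcal B\cap(0,2)^{\cX}$ is null. As $\mathcal B$ is invariant under positive scaling, it meets the simplex in a null subset of the simplex.

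Finally, suppose that $\rho=0$, so that some rows coincide. Let $\bar X$ be obtained from $X$ by merging letters with equal rows. Then $\iota(X;Y^d)=\iota(\bar X;Y^d)$, and Theorem~\ref{thm:main} for the merged channel gives $V^{(d)}\to\sV(\bar X)$. (This is immediate if that channel has only one row, or has rows with pairwise disjoint supports.) Thus \eqref{eq:claimV} holds whenever $\sV(\bar X)-\sV(X)\ne0$. This difference is real-analytic on the open simplex. It has a negative limit as $P_X$ approaches the distribution with masses $1/3$ and $2/3$ on two letters with equal rows. It is therefore not identically zero, and its zero set is null.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

Two elementary lemmas give explicit two-sided bounds on the mutual information gap of a finite multi-view channel, and an upper bound on the dispersion gap with the same exponent. The matching lower bound for the dispersion fails in general. It holds near the uniform input when the rows are distinct, and for almost every input to any finite channel. We have not determined the exceptional inputs of a given channel. It would be of interest to describe them, and to find which exponents they can produce.

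\end{document}
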